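\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hyphens]{url}

\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Convergence of Ternary Singular Value Decomposition\\ from a Single Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Chen, Chen, He, Sun and Jui for Ternary SVD (TSVD), with the same constants. Its key estimate is one application of the Cauchy--Schwarz inequality, and no vector is expanded in a basis or split into components. We also prove their theorem on the existence of a nearby ternary vector in a few lines, by shortening an argument of B\'ar\'any and Sim\'anyi. The convergence theorem was printed with its angle condition reversed. We prove it for $\theta\le\pi/4$, show that its constant is optimal there, and give a counterexample for every $\theta\in(\pi/4,\pi/2]$.
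\end{abstract}

\section{Introduction}

A matrix with entries in $\{\pm1,0\}$ can be applied to a vector without any multiplication. This makes it useful to approximate a weight matrix by a weighted sum of outer products of ternary vectors. Such expansions go back to \citet{oleary1983} and were developed by \citet{kolda2000} as the semidiscrete decomposition (SDD).

\citet{chen2023} build such an expansion, called TSVD, by repeatedly rounding the leading singular vectors of the residual. Their main theoretical result, Theorem~\ref{thm:conv} below, gives a linear rate of convergence. The only earlier proof we know is theirs. It expands both rounded vectors in full singular bases, separates the leading term of the resulting sum, and estimates the tail. \citet{reddy2026} has a short proof that the squared error contracts by $1-1/(MN)$ on $M\times N$ matrices, but it concerns a different algorithm with a single-entry safeguard and does not give Theorem~\ref{thm:conv}.

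The rounding step is supported by a second result, Theorem~\ref{thm:exist}, which \citet{chen2023} prove through a convex relaxation and the Karush--Kuhn--Tucker conditions. An equivalent statement had been proved by \citet{barany2005}, who determined the facets of the convex hull of the normalized ternary vectors. \citet{he2023} reach the same constant through polymatroids.

This paper proves both theorems from scratch. It contributes the following:
\begin{itemize}
\item We derive the convergence theorem from one line, eq~\eqref{eq:key}. The idea is to move the right rounded vector to the left side by the residual itself, so that both rounded vectors can be compared with the same singular vector.
\item We reduce the existence theorem to a comparison of two unit vectors. The ingredients are those of B\'ar\'any and Sim\'anyi, but the polytope is no longer needed.
\item We determine the range of angles on which the convergence theorem holds and show that its constant cannot be improved.
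\end{itemize}

\section{Preliminary}

\subsection{Singular Values}

All matrices are real, vectors are columns, and $\|\cdot\|$ is the Euclidean norm. Let $R$ have shape $[M,N]$, put $n=\min(M,N)$, and let $\sigma_1\ge\dots\ge\sigma_n$ be its singular values. If $u,v$ is a leading pair of unit singular vectors, then
\begin{equation}\label{eq:svd}
R^\top u=\sigma_1v,\qquad \|Ry\|\le\sigma_1\|y\|\ \text{ for all }y,\qquad \|R\|_F^2=\sum_{k=1}^n\sigma_k^2 .
\end{equation}
The convergence proof uses nothing else about the SVD.

\subsection{Ternary Vectors}

A vector $t$ is \emph{ternary} if its entries lie in $\{\pm1,0\}$. Its number of nonzero entries is $\|t\|_0=\|t\|^2$. A nonzero $t$ is \emph{within angle $\theta$} of a unit vector $a$ if $\langle a,t\rangle\ge\|t\|\cos\theta$. Throughout, $0\le\theta\le\pi/2$.

\section{Ternary SVD}

\subsection{Direct Transition Algorithm and Its Guarantees}

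The algorithm of \citet{chen2023} approximates a matrix $W$ of shape $[M,N]$ by $U\diag(S)V$ with $U$ and $V$ ternary. It starts from empty $U,V$ and the residual $R_0=W$. Iteration $i$ has four steps.
\begin{enumerate}
\item Compute the $q$ leading pairs of singular vectors of $R_i$.
\item Round each of these vectors to a ternary vector within angle $\theta$ of it. The left vectors become new columns of $U$, and the right vectors become new rows of $V$.
\item Choose $S$ to minimize $\|W-U\diag(S)V\|_F$.
\item Put $R_{i+1}=W-U\diag(S)V$.
\end{enumerate}
The rounding keeps the signs of the $k$ entries of largest magnitude and sets the others to zero, with $k$ as small as the angle condition allows (for ties, see section~\ref{sec:ties}). It reports failure if no $k$ works. The first theorem rules out failure in dimension $N$ when $\cos\theta\le\gamma_N$ (proof in section~\ref{sec:exist}).

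\begin{theorem}[\citealp{barany2005,chen2023}]\label{thm:exist}
For every unit vector $a\in\mathbb R^N$ there is a nonzero $t\in\{\pm1,0\}^N$ with
\[
\frac{\langle a,t\rangle}{\sqrt{\|t\|_0}}\ \ge\ \gamma_N:=\Bigl(\sum_{k=1}^N\bigl(\sqrt k-\sqrt{k-1}\bigr)^2\Bigr)^{-1/2}.
\]
\end{theorem}

\begin{remark}
The vector $t$ found in the proof is one of the $N$ candidates that the rounding examines. The constant $\gamma_N$ is optimal.
\end{remark}

The main theorem bounds the error after one step (proof in section~\ref{sec:conv}). Taking $R=R_i$ gives Theorem~2 of \citet{chen2023}.

\begin{theorem}[\citealp{chen2023}]\label{thm:conv}
Let $\theta\le\pi/4$. Let $u,v$ be a leading pair of unit singular vectors of a matrix $R$ of shape $[M,N]$, and let $T_u,T_v$ be within angle $\theta$ of $u,v$ respectively. If the scalar $\bar S$ minimizes $\|R-\bar S\,T_uT_v^\top\|_F$, then
\[
\|R-\bar S\,T_uT_v^\top\|_F^2\ \le\ \sin^2(2\theta)\,\sigma_1^2+\sum_{k\ge2}\sigma_k^2\ \le\ \Bigl(1-\frac{\cos^2(2\theta)}{\min(M,N)}\Bigr)\|R\|_F^2 .
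\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $\theta<\pi/4$ and $q\ge1$. As long as the rounding succeeds,
\[
\|R_i\|_F\le\Bigl(1-\frac{\cos^2(2\theta)}{\min(M,N)}\Bigr)^{i/2}\|W\|_F .
\]
This remains true if step 3 freezes the old coefficients and fits only the new ones.
\end{corollary}

\begin{remark}
\citet{chen2023} print the hypothesis as $\theta>\pi/4$. This is evidently a misprint: their proof squares the lower bound $\sigma_1\cos2\theta$, which requires $\cos2\theta\ge0$, and their experiments use $\theta\approx33^\circ$. The next proposition shows that the correction is forced.
\end{remark}

\subsection{Admissible $\theta$ in Theory}

One family of matrices shows that both the constant and the range of angles are optimal (proof in section~\ref{sec:sharp}).

\begin{proposition}\label{prop:sharp}
Let $M=N\ge3$ and $q=1$, and let $T_u,T_v$ be produced by the rounding above.
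\begin{enumerate}
\item[(a)] For $0<\theta\le\pi/4$, there is a sequence of matrices along which the three expressions in Theorem~\ref{thm:conv} have the same positive limit.
\item[(b)] For $\pi/4<\theta\le\pi/2$, there is a matrix $W\ne0$ for which the rounding always succeeds and $R_i=W$ for all $i$. In particular, the conclusion of Theorem~\ref{thm:conv} fails.
\end{enumerate}
\end{proposition}

\section{Conclusion and Discussion}

The convergence of TSVD has a direct geometric explanation. Scale the residual so that $\sigma_1=1$, and let $x,y$ be the normalized rounded vectors. Then $x$ and $Ry$ lie in the same cap of the unit ball,
\[
\{z:\ \|z\|\le1,\ \langle u,z\rangle\ge\cos\theta\}.
\]
Any two points of this cap have inner product at least $\cos2\theta$, because their sum has length at least $2\cos\theta$. Hence $\langle x,Ry\rangle\ge\cos2\theta$.

The fact about caps is elementary. The identity that turns $\langle x,Ry\rangle$ into a decrease of the error is standard for greedy expansions \citep{kolda2000,reddy2026}. Our simplification is to apply the first to the pair $x,Ry$. This removes the two changes of basis in the original proof, the separation of head and tail, the weighted estimate of the tail, and the bounds on the two tail norms.

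\subsection{Connection with SDD and What Remains}

Like the original result, Corollary~\ref{cor:rate} assumes that the rounding succeeds. Since $\gamma_N$ is optimal and tends to zero, no fixed $\theta<\pi/4$ guarantees this in all dimensions.

The assumption can be avoided by borrowing the alternating step of SDD \citep{oleary1983,kolda2000}, in which one factor is fitted to the image of the other. For $R\neq0$, apply Theorem~\ref{thm:exist} to $v$ to get a normalized ternary vector $y$, and then to $Ry/\|Ry\|$ to get $x$. Then
\[
\langle x,Ry\rangle\ge\gamma_M\|Ry\|\ge\gamma_M\langle u,Ry\rangle\ge\gamma_M\gamma_N\sigma_1 ,
\]
so the squared error always contracts by a factor of at most $1-\gamma_M^2\gamma_N^2/\min(M,N)$. We have not studied the sparsity or the practical performance of this variant.

\newpage
\begin{center}
\textbf{\large Supplemental Materials}
\end{center}
\setcounter{equation}{0}
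\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof}

\subsection{Proof of Theorem \ref{thm:exist}}\label{sec:exist}

\begin{proof}
After permuting coordinates and changing signs, assume $a_1\ge\dots\ge a_N\ge a_{N+1}:=0$. Let $t_k$ consist of $k$ ones followed by zeros. The vector $b$ with entries $b_k=\gamma_N(\sqrt k-\sqrt{k-1})$ has length $1$ and satisfies $\langle b,t_k\rangle=\gamma_N\sqrt k$.

If no $t_k$ satisfied the theorem, we would have $\langle a,t_k\rangle<\langle b,t_k\rangle$ for every $k$. But $a=\sum_k(a_k-a_{k+1})t_k$, with coefficients that are nonnegative and not all zero. This gives the contradiction
\[
1=\langle a,a\rangle<\langle b,a\rangle\le1 .\qedhere
\]
\end{proof}

The constant is attained at $a=b$. Indeed, $b$ is positive and decreasing, so every ternary $t$ with $k$ nonzero entries has $\langle b,t\rangle\le\langle b,t_k\rangle=\gamma_N\sqrt k$.

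\begin{remark}
The direction $b$ and the expansion of $a$ both appear in \citet{barany2005}, where they serve to exhibit one facet of a polytope and to show that all facets are congruent to it. The displayed inequality replaces those two steps. The expansion is Abel summation, whose use with this sequence is also familiar from \citet[Problem~4]{usamo1994}. We claim only the shortening.
\end{remark}

\subsection{Proof of Theorem \ref{thm:conv}}\label{sec:conv}

\begin{proof}
The case $R=0$ is trivial, so by scaling assume $\sigma_1=1$. Put $x=T_u/\|T_u\|$, $y=T_v/\|T_v\|$ and $s=\langle x,Ry\rangle$. By eq~\eqref{eq:svd}, $v=R^\top u$ and $\|Ry\|\le1$, so
\begin{equation}\label{eq:key}
2\cos\theta\ \le\ \langle u,x\rangle+\langle v,y\rangle\ =\ \langle u,\,x+Ry\rangle\ \le\ \|x+Ry\|\ \le\ \sqrt{2+2s}.
\end{equation}
Thus $s\ge2\cos^2\theta-1=\cos2\theta\ge0$. Since $s\,xy^\top$ is a multiple of $T_uT_v^\top$,
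\[
\|R-\bar S\,T_uT_v^\top\|_F^2\ \le\ \|R-s\,xy^\top\|_F^2\ =\ \|R\|_F^2-s^2\ \le\ \|R\|_F^2-\cos^2(2\theta).
\]
This is the first inequality, because $\|R\|_F^2=1+\sum_{k\ge2}\sigma_k^2$. The second follows from $\|R\|_F^2\le\min(M,N)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}

\begin{proof}
In either version of step 3, one admissible choice keeps the old coefficients, gives the leading new pair the coefficient $\bar S$, and gives any other new pair the coefficient $0$. Hence $\|R_{i+1}\|_F\le\|R_i-\bar S\,T_uT_v^\top\|_F$. Apply Theorem~\ref{thm:conv} and induct on $i$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{sec:sharp}

\begin{proof}
For $0<\varphi<\arctan\sqrt2$ and $0<\rho<1$, put
\[
u=\Bigl(\cos\varphi,\ \frac{\sin\varphi}{\sqrt{N-1}},\ \dots,\ \frac{\sin\varphi}{\sqrt{N-1}}\Bigr)^{\!\top},\qquad R=(1+\rho)\,uu^\top-\rho I .
\]
The singular values of $R$ are $1,\rho,\dots,\rho$, and its only leading pairs are $\pm(u,u)$. The first entry of $u$ is strictly the largest, since $\tan\varphi<\sqrt{N-1}$. So if $\varphi\le\theta$, the rounding gives $T_uT_v^\top=e_1e_1^\top$, where $e_1$ is the first coordinate vector. The best coefficient cancels the top left entry of $R$, and
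\[
\|R-\bar S\,T_uT_v^\top\|_F^2=\|R\|_F^2-(\cos^2\varphi-\rho\sin^2\varphi)^2 .
\]

For (a), take $\varphi=\theta$ and let $\rho\to1$. All three expressions in Theorem~\ref{thm:conv} tend to $N-\cos^2(2\theta)$.

For (b), take $\pi/4<\varphi<\min(\theta,\arctan\sqrt2)$, $\rho=\cot^2\varphi$ and $W=R$. The top left entry of $W$ is zero. Every iteration therefore selects $e_1e_1^\top$ and leaves the residual equal to $W$, although $\cos^2(2\theta)>0$.
\end{proof}

\section{Algorithm Detail}

\subsection{Ties in the Rounding}\label{sec:ties}

The pseudocode of \citet{chen2023} also keeps every entry whose magnitude ties with the $k$-th largest. We check that its output is still within angle $\theta$, so that Theorem~\ref{thm:conv} applies to it.

Let $a_1\ge\dots\ge a_N$ be the sorted magnitudes, and put $g(j)=a_1+\dots+a_j-\sqrt j\cos\theta$, with $g(0)=0$. Let $k\ge1$ be the first index with $g(k)\ge0$, and suppose $a_k=\dots=a_m$. For $k\le j\le m$, the increment
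\[
g(j)-g(j-1)=a_k-(\sqrt j-\sqrt{j-1})\cos\theta
\]
is nondecreasing in $j$. It is nonnegative at $j=k$, because $g(k-1)\le0\le g(k)$. Hence $g(m)\ge0$, which is the angle condition for the output.

\end{document}
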